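\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\Tinf}{T_{\mathrm{inf}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

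\title{Bounds on the number of derivatives needed to find the minimal null control time of 1D linear hyperbolic balance laws with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hu and Olive compute the minimal null control time of a 1D linear hyperbolic system by differentiating its rows one after the other, assuming that this process ends.
We study its length for constant coefficients and distinct speeds.
With $p$ positive speeds, the largest finite number of differentiations of the first row is exactly $p(p+1)/2$.
For systems of $n$ equations, the largest finite number over all rows is at least cubic and at most exponential in $n$.
A polynomial upper bound would give a deterministic polynomial time identity test for symbolic determinants.
\end{abstract}

\textbf{Keywords.} Hyperbolic systems; Minimal control time; Null controllability; Multiplicity estimates

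\vspace{0.2cm}
\textbf{2020 Mathematics Subject Classification.} 35L40; 93B05; 15A22

\tableofcontents

\section{Introduction}

\subsection{Problem description}

We consider one-dimensional (1D) linear hyperbolic systems controlled from one end of the interval:
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y(t,x)+\Lambda \partial_x y(t,x)=M y(t,x), \\
y_-(t,1)=u(t), \quad y_+(t,0)=Qy_-(t,0), \\
y(0,x)=y^0(x),
\end{dcases}
\qquad (t,x)\in(0,T)\times(0,1).
\end{equation}
The state $y=(y_-,y_+)$ takes values in $\R^m\times\R^p$, where $m,p\geq 1$ and $n=m+p$, and $u$ is the control.
The matrix $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ is always constant, with
\begin{equation}\label{speeds}
\lambda_1<\cdots<\lambda_m<0<\lambda_{m+1}<\cdots<\lambda_n.
\end{equation}
The boundary coupling matrix is $Q\in\R^{p\times m}$.
The internal coupling matrix $M\in\R^{n\times n}$ is constant, except in Sections \ref{sect prelim} and \ref{sect jets}, where smooth functions of $x$ also occur.
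Solutions are understood along the characteristics.

\begin{definition}
System \eqref{syst} is null controllable in time $T$ if every $y^0\in L^2(0,1)^n$ is steered to $y(T,\cdot)=0$ by some $u\in L^2(0,T)^m$.
The infimum of these times is the minimal null control time, denoted by $\Tinf$.
\end{definition}

We set $T_i=1/|\lambda_i|$ and $T_{n+1}=0$, so that $T_1<\cdots<T_m$ and $T_{m+1}>\cdots>T_{n+1}$.

In \cite{HO25}, Hu and Olive compute $\Tinf$ by a procedure called the rank increasing method in \cite{HO26b}.
For $k=1,\ldots,\min\{m,p\}$, the $k$-th row of an equivalent system is differentiated until the first $k$ rows of its boundary coupling matrix are linearly independent.
We denote by $s_k\in\N\cup\{\infty\}$ the number of these differentiations (see Definition \ref{def steps}).
The main assumption of \cite{HO25} is that all the $s_k$ are finite, and no bound is given for them.

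For constant coefficients, the analogy with the Kalman rank condition suggests that about $n$ differentiations of each row should be enough.
A count of parameters suggests at worst $O(n^2)$.
The purpose of this article is to show that both guesses are wrong, and to give bounds that do hold.

\subsection{Literature}

We only mention the results closest to our question and refer to the survey \cite{HO26b} for the rest.

\begin{itemize}
\item
The bound $\Tinf\leq T_{m+1}+T_m$ goes back to \cite{Rus78}, and $\Tinf$ was computed for $M=0$ in \cite{Wec82}.
A better bound for generic $Q$ was obtained in \cite{CN19,CN21}.
The extreme values of $\Tinf$ as $M$ varies were found in \cite{HO22}.

\item
For $m=1$ and constant $M$ with zero diagonal, $\Tinf$ is characterized in \cite{HO26a} by infinitely many orthogonality conditions on a nonlinear recurrent sequence.
Theorem 1.6 therein shows that $3$ conditions per row suffice for $n=3$, and $6$ for $n=4$.
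Remark 1.7 therein asks for a bound for arbitrary $n$.
These are the only earlier bounds of this type that we know of.

\item
When $2\leq m\leq p$ and the leading $(m-1)\times(m-1)$ block of $Q$ is invertible, $\Tinf$ is expressed in \cite{HOX26} through the supports of some functions built from a backstepping kernel.
The authors point out that it can be difficult to read these supports from $\Lambda,M,Q$.

\item
The number $p(p+1)/2$ is known in linear algebra.
It counts the eigenvalues of a generic two-parameter pencil of $p\times(p+1)$ matrices \cite{BSS07}, and it is the degree of the eigenvector curve of a generic pencil of size $p+1$ \cite[Section 2]{DSS26}.
Here we have to deal with degenerate pencils, and to produce real examples in which all this multiplicity sits at one point.
\end{itemize}

\subsection{Results}

For constant coefficients satisfying \eqref{speeds}, we prove the following.

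\begin{itemize}
\item
Every finite $s_k$ is at most $\frac{kp}{2}\binom{k+p}{k}$ (Theorem \ref{thm upper}).
The main assumption of \cite{HO25} thus becomes a finite test.

\item
For $k=1$ this bound is $p(p+1)/2$, and it is attained for all $m$, $p$ and $\Lambda$ (Theorem \ref{thm first}).
As a by-product, the optimal answer to the question of \cite{HO26a} is $n(n-1)/2$ (Proposition \ref{prop m=1}).

\item
For later rows, $s_k$ can be finite and of order $n^3$ (Theorem \ref{thm cubic}), although the system has only $O(n^2)$ coefficients.

\item
The lower bounds are not a defect of the method.
For suitable constant systems of $n$ equations, $\Tinf$ is determined, among smooth couplings, by finitely many derivatives of $M$ at $x=0$, and the least such number is of order $n^3$ (Theorem \ref{thm jets}).

\item
Computing $\Tinf$ from rational coefficients is at least as hard as deciding whether a symbolic determinant vanishes, already in the class of \cite{HOX26} (Theorem \ref{thm det}).
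\end{itemize}

We do not close the gap between the cubic and the exponential bounds.
Corollary \ref{cor det} shows that a polynomial upper bound would solve the symbolic determinant problem in deterministic polynomial time.

\paragraph{Organization of the paper.}
Section \ref{sect prelim} expresses the $s_k$ through the eigenvectors of a matrix pencil.
The upper bound is proved in Section \ref{sect upper} and the lower bounds in Section \ref{sect lower}.
Section \ref{sect det} deals with symbolic determinants.
Section \ref{sect app} contains a summary and two applications.

\section{Preliminary results}\label{sect prelim}

We write $e_i$ for the canonical basis vectors, $Q_j$ for the $j$-th row of $Q$, and $\ord$ for the order of vanishing at $z=0$.
We also set
$$
d_i=\frac{1}{\lambda_i}, \qquad P=\begin{pmatrix}\Id_m\\ Q\end{pmatrix}, \qquad n^*=\min\{m,p\}.
$$

\subsection{The rank increasing method}

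The material of this subsection comes from \cite[Sections 2 and 3]{HO25}.
Let $M\in C^\infty([0,1])^{n\times n}$.
Set $\delta_i(x)=\exp(-d_i\int_0^x m_{ii})$, $D=\diag(\delta_i)$ and $M^0=(DM+\Lambda D')D^{-1}$.
A kernel is a solution $K$, on $0\leq\xi\leq x\leq 1$, to
\begin{equation}\label{kern}
\Lambda\partial_xK+\partial_\xi K\Lambda+KM^0(\xi)=0, \qquad \Lambda K(x,x)-K(x,x)\Lambda=M^0(x).
\end{equation}
Kernels of class $C^r$ exist for every $r$.
For constant $M$ there is an entire one (Lemma \ref{lem pencil}).
For nonconstant $M$ we only need finitely many derivatives, and $r$ is taken large enough.

With $G_j(x)=-e_{m+j}^\tr K(x,0)\Lambda P$, system \eqref{syst} has the same minimal null control time as
\begin{equation}\label{syst G}
\begin{dcases}
\partial_t y_i+\lambda_i\partial_x y_i=0, & 1\leq i\leq m,\\
\partial_t y_{m+j}+\lambda_{m+j}\partial_x y_{m+j}=G_j(x)y_-(t,0), & 1\leq j\leq p,
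\end{dcases}
\end{equation}
with the boundary conditions of \eqref{syst}.

The method modifies the pairs $(Q_k,G_k)$ in the order $k=1,\ldots,n^*$.
As long as the current rows satisfy a relation $Q_k=\sum_{j<k}a_jQ_j$, it performs the step
\begin{equation}\label{step}
(Q_k,G_k)\longleftarrow\big(\tilde G(0),\lambda_{m+k}\tilde G'\big),
\qquad
\tilde G(x)=G_k(x)-\sum_{j<k}a_jG_j\Big(\frac{\lambda_{m+j}}{\lambda_{m+k}}x\Big).
\end{equation}

\begin{definition}\label{def steps}
If $s_1,\ldots,s_{k-1}$ are finite, $s_k$ is the number of steps performed on the $k$-th row.
If $s_k$ is finite too, $Q_k^*$ is the final value of $Q_k$.
The indices $c_1,c_2,\ldots$ are defined by requiring that $\{c_1,\ldots,c_k\}$ be the set of positions of the first nonzero entries of the nonzero vectors in the span of $Q_1^*,\ldots,Q_k^*$.
\end{definition}

The $c_k$ are the column indices of the canonical form used in \cite{HO22,HO25}.

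\begin{theorem}[Hu and Olive]\label{thm HO}
We always have $\Tinf\geq T_m$.
Assume that $s_1,\ldots,s_k$ are finite and set $\tau_k=\max_{j\leq k}\{T_{m+j}+T_{c_j},\,T_m\}$.
Then
$$\tau_k\leq\Tinf\leq\max\{\tau_k,\ T_{m+k+1}+T_m\},$$
and $\Tinf=\tau_k$ if $k=n^*$.
\end{theorem}

The upper bound and the equality are in \cite[Section 3.1]{HO25}.
The lower bounds follow from \cite[Proposition 4.1 and Theorem 5.1]{HO22}, applied to the system produced by the method.

\subsection{Generating series}

We attach to the pair $(Q_j,G_j)$ the formal series
$$
\cR_j(z)=Q_j+\sum_{l\geq 0}\lambda_{m+j}^l\,G_j^{(l)}(0)\,z^{l+1}.
$$
The exterior product of $k$ rows is identified with the list of their $k\times k$ minors.

\begin{lemma}\label{lem minors}
Assume that $s_1,\ldots,s_{k-1}$ are finite.
Then $s_k$ is finite if, and only if, $\cR_1\wedge\cdots\wedge\cR_k\neq 0$.
In that case,
$$
\cR_1\wedge\cdots\wedge\cR_k=z^{s_1+\cdots+s_k}\big(Q_1^*\wedge\cdots\wedge Q_k^*+O(z)\big).
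$$
\end{lemma}

\begin{proof}
The step \eqref{step} replaces $\cR_k$ by the power series $(\cR_k-\sum_{j<k}a_j\cR_j)/z$.
Every step on one of the first $k$ rows therefore divides their exterior product by $z$.
This can happen infinitely often only if the product is zero.
If the work on the $k$-th row ends, the final product has the nonzero constant term $Q_1^*\wedge\cdots\wedge Q_k^*$.
\end{proof}

\subsection{The kernel and the eigenvectors of a pencil}

Let $M$ be constant.
For small $z\in\Cx$, the matrix
$$A(z)=\Lambda^{-1}(\Id_n+zM)$$
has simple holomorphic eigenvalues $\mu_i(z)$, with $\mu_i(0)=d_i$.
Let $\ell_i(z)$ be the corresponding left eigenvector whose $i$-th entry is $1$, so that $\ell_i(0)=e_i^\tr$.
We denote by $R(z)$ the $p\times m$ matrix with rows
$$R_j(z)=\ell_{m+j}(z)P.$$

\begin{lemma}\label{lem pencil}
Let $M$ be constant, let $s\geq 1$ and $E\in C^\infty([0,1])^{n\times n}$.
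Let $\cR_j$ be the series associated with any kernel for the coupling $\tilde M(x)=M+x^{s-1}E(x)$, and set $\alpha=m+j$.
\begin{enumerate}[(i)]
\item
There is a scalar series $\omega_j$ with $\omega_j(0)=1$ such that
\begin{equation}\label{perturb}
\cR_j=\omega_jR_j+z^s\sum_{\beta\neq\alpha}\frac{(s-1)!\,d_\alpha E_{\alpha\beta}(0)}{(d_\alpha-d_\beta)^s}\,e_\beta^\tr P+O(z^{s+1}).
\end{equation}
If $E=0$, then $\cR_j=\omega_jR_j$.
\item
If $E=0$, there is an entire kernel for which $\cR_j=R_j$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}[1)]
\item
In terms of $H(x,\xi)=e_\alpha^\tr K(x,\xi)D(\xi)$, the $\alpha$-th row of \eqref{kern} reads
\begin{equation}\label{kern H}
\lambda_\alpha\partial_xH+\partial_\xi H\Lambda+H\tilde M(\xi)=0,
\qquad
H(x,x)(\lambda_\alpha-\Lambda)=e_\alpha^\tr(\delta_\alpha\tilde M+\lambda_\alpha\delta_\alpha')(x).
\end{equation}
Let $\phi(x,z)=\sum_{l\geq0}\phi_l(x)z^l$, where
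\begin{equation}\label{def phi}
\phi_0=\delta_\alpha e_\alpha^\tr, \qquad \phi_{l+1}(x)=-\lambda_\alpha^l(\partial_x^lH)(x,x)\Lambda.
\end{equation}
Then $\cR_j(z)=\phi(0,z)P$, and
$$\phi_l'+\phi_l\Lambda^{-1}\tilde M=\phi_{l+1}(d_\alpha-\Lambda^{-1}).$$
For $l=0$ this is the second equation of \eqref{kern H}.
For $l\geq1$ it is the first one, differentiated $l-1$ times in $x$ and restricted to $\xi=x$.
Since $\phi_0(d_\alpha-\Lambda^{-1})=0$, we obtain
\begin{equation}\label{ode}
z\,\partial_x\phi=\phi\,\big(d_\alpha-\Lambda^{-1}-z\Lambda^{-1}\tilde M(x)\big).
\end{equation}
Each derivative comes with a factor $z$.
For a kernel of class $C^r$, this identity and those of the next step therefore hold modulo $z^{r+1}$.

\item
Let $v_\beta(z)$ be the basis of column vectors dual to the $\ell_\beta(z)$.
Write $\phi=\sum_\beta f_\beta\ell_\beta$, with $f_\beta=\phi v_\beta$.
By \eqref{ode},
$$(d_\alpha-\mu_\beta-z\partial_x)f_\beta=zx^{s-1}\phi\Lambda^{-1}Ev_\beta.$$
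For $\beta\neq\alpha$ the series $d_\alpha-\mu_\beta$ is invertible, so that
$$
f_\beta=\sum_{i\geq0}(d_\alpha-\mu_\beta)^{-i-1}(z\partial_x)^i\big(zx^{s-1}\phi\Lambda^{-1}Ev_\beta\big).
$$
This is zero if $E=0$.
At $x=0$, the terms with $i<s-1$ vanish and those with $i\geq s$ are $O(z^{s+1})$.
The term $i=s-1$ gives \eqref{perturb}, with $\omega_j=f_\alpha(0,\cdot)$.

\item
Let $E=0$.
For any $\alpha\in\{1,\ldots,n\}$, integrate over a small circle around $0$ to define
$$
H(x,\xi)=-\frac{1}{2\pi i}\oint\ell_\alpha(z)\Lambda^{-1}\exp\Big(\frac{d_\alpha x-\mu_\alpha(z)\xi}{z}\Big)\frac{dz}{z^2}.
$$
This function is entire, and real for real arguments.
It solves the first equation of \eqref{kern H} because $\ell_\alpha A=\mu_\alpha\ell_\alpha$.
The function $\phi(x,z)=\ell_\alpha(z)\exp(x(d_\alpha-\mu_\alpha(z))/z)$ is holomorphic at $z=0$ and solves \eqref{ode}.
Its Taylor coefficients satisfy \eqref{def phi}, by Cauchy's formula and the identity $\mu_\alpha'(0)=d_\alpha m_{\alpha\alpha}$.
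The coefficient of $z$ in \eqref{ode} then gives the second equation of \eqref{kern H}.
Finally, $\phi(0,z)=\ell_\alpha(z)$. \qedhere
\end{enumerate}
\end{proof}

For constant $M$, the numbers $s_k$ and $c_k$ thus do not depend on the kernel, and
\begin{equation}\label{key}
s_1+\cdots+s_k=\ord\,(R_1\wedge\cdots\wedge R_k).
\end{equation}
From now on, we use the kernel of Lemma \ref{lem pencil} (ii) whenever $M$ is constant.

\section{An upper bound for the number of steps}\label{sect upper}

We prove in this section the following bound, which does not involve $m$.

\begin{theorem}\label{thm upper}
Let $M$ be constant and let $k\leq n^*$.
If $s_1,\ldots,s_k$ are finite, then
$$s_k\leq N(k,p):=\frac{kp}{2}\binom{k+p}{k}.$$
\end{theorem}

We use two results from algebraic geometry.

\begin{itemize}
\item
\emph{Separation theorem} (\cite{Cyg98}, see also \cite{Kol99}).
Let $X,Y\subset\Cx^\nu$ be irreducible algebraic sets and let $\zeta_0\in X\cap Y$.
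There is $C>0$ such that, for all $\zeta\in X$ near $\zeta_0$,
$$\dist(\zeta,X\cap Y)^{\deg X\cdot\deg Y}\leq C\dist(\zeta,Y).$$

\item
\emph{Kouchnirenko's theorem} (\cite{Kou76}).
Fix a finite set of monomials in $\nu$ variables.
The number of common zeros in $(\Cx\setminus\{0\})^\nu$ of $\nu$ generic linear combinations of them is $\nu!$ times the volume of the convex hull of their exponents.
\end{itemize}

\begin{proposition}\label{prop mult}
Let $I\subset\{1,\ldots,p\}$ have $k\geq1$ elements, and assume that $\bigwedge_{j\in I}R_j$ is not identically zero.
Let $a_j$, $j\in I$, be holomorphic near $0$ and not all zero at $0$.
Then
$$\ord\sum_{j\in I}a_jR_j\leq N(k,p).$$
\end{proposition}

\begin{proof}
Assume that the sum is $O(z^s)$, with $s\geq1$.

\begin{enumerate}[1)]
\item
\emph{An approximate solution to a polynomial system.}
Let $w=\sum_{j\in I}a_j\ell_{m+j}$ and pick $i_0\in I$ with $a_{i_0}(0)\neq0$.
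Dividing all the $a_j$ by $w_{m+i_0}$, we may assume that $w_{m+i_0}=1$.
Let $\eta(z)$ be the row of the last $p$ entries of $w$, and let $Z=\begin{pmatrix}-Q&\Id_p\end{pmatrix}$.
Then
$$ZP=0, \qquad w-\eta Z=\begin{pmatrix}wP&0\end{pmatrix}=O(z^s).$$
Write $\prod_{j\in I}(\mu-\mu_{m+j}(z))=\sum_{j=0}^k\gamma_j(z)\mu^{k-j}$.
Consider the polynomial map
$$
f(z,\gamma,\eta)=\eta Z\sum_{j=0}^k\gamma_jA(z)^{k-j}, \qquad \gamma_0=\eta_{i_0}=1,
$$
in the $k+p$ remaining complex variables.
Since $w\sum_j\gamma_j(z)A(z)^{k-j}=0$, we have
\begin{equation}\label{approx}
f(z,\gamma(z),\eta(z))=O(z^s).
\end{equation}

\item
\emph{Every zero of $f$ near $(0,\gamma(0),\eta(0))$ has $z=0$.}
Near that point, the polynomial $\sum_j\gamma_j\mu^{k-j}$ does not vanish at $\mu_\beta(z)$ for $\beta\notin m+I$.
If $f=0$, the nonzero row $\eta Z$ is thus a combination of the $\ell_{m+j}(z)$, $j\in I$.
Multiplying by $P$, we see that the rows $R_j(z)$, $j\in I$, are dependent.
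The zeros of $\bigwedge_{j\in I}R_j$ being isolated, this forces $z=0$.

\item
\emph{Linearization.}
The entries of $f$ are linear combinations of the monomials
$$\eta_i\gamma_jz^l, \qquad 1\leq i\leq p, \quad 0\leq j\leq k, \quad 0\leq l\leq k-j.$$
These include all the variables, so they embed $\Cx^{k+p}$ as an irreducible algebraic set $X$.
The equation $f=0$ defines $X\cap Y$ for some linear subspace $Y$.

The convex hull of the exponents is the product of the standard simplex of dimension $p-1$ and of a polytope of dimension $k+1$.
The latter is the region above the standard simplex of dimension $k$ and below the affine function with values $k,k-1,\ldots,0$ at its vertices.
The mean of this function is $k/2$.
A generic affine subspace of codimension $k+p$ misses the part of $X$ where a variable vanishes.
Kouchnirenko's theorem then gives
$$\deg X=(k+p)!\,\frac{1}{(p-1)!}\,\frac{1}{k!}\,\frac k2=N(k,p).$$

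\item
\emph{Conclusion.}
Let $\zeta(z)\in X$ be the image of $(z,\gamma(z),\eta(z))$.
By \eqref{approx}, $\zeta(0)\in X\cap Y$ and $\dist(\zeta(z),Y)=O(|z|^s)$.
Since $z$ is one of the coordinates, Step 2 gives $\dist(\zeta(z),X\cap Y)\geq|z|$ for small $z$.
The separation theorem yields $|z|^{N(k,p)}=O(|z|^s)$, that is, $s\leq N(k,p)$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm upper}]
The final series of the $k$-th row has the form $z^{-s_k}\sum_{j\leq k}a_jR_j$, where $a_k=1$ and the other $a_j$ are Laurent polynomials.
Hence $\sum_{j\leq k}a_jR_j=O(z^{s_k})$.
After multiplication by a suitable nonnegative power of $z$, the $a_j$ are polynomials, not all zero at $0$.
By \eqref{key}, Proposition \ref{prop mult} applies with $I=\{1,\ldots,k\}$.
\end{proof}

\section{Lower bounds}\label{sect lower}

\subsection{The first row}

We first show that the bound $N(1,p)=p(p+1)/2$ is optimal.

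\begin{theorem}\label{thm first}
Let $m,p\geq1$ and let $\Lambda$ satisfy \eqref{speeds}.
Let $Q$ have last column $(0,1,\ldots,1)^\tr$ and all other columns zero.
There is a constant real matrix $M$ with zero diagonal such that
$$
s_1=\frac{p(p+1)}{2}, \qquad s_2=\cdots=s_{n^*}=1, \qquad c_1=m.
$$
In particular, $\Tinf=T_{m+1}+T_m$.
\end{theorem}

The heart of the proof is the next lemma.
Its pencil comes from the Hilbert--Burch matrix (see e.g. \cite[Chapter 3]{Eis05}) of a jet of the exponential curve, but the proof below does not rely on that theory.

\begin{lemma}\label{lem HB}
Let $\Theta=\diag(\theta_0,\ldots,\theta_p)$ have distinct real diagonal entries, let $N=p(p+1)/2$, and let $b=(b_0,\ldots,b_p)^\tr$ with $b_1=0$ and $b_i=1$ for $i\neq1$.
There is a real matrix $B$ with zero diagonal such that the left eigenvector $\ell(z)$ of $\Theta+zB$ issued from $\theta_1$ satisfies $\ord(\ell b)=N$.
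\end{lemma}

\begin{proof}
\begin{enumerate}[1)]
\item
\emph{An ideal.}
Let $\cP_r$ be the space of real polynomials in $(z,\mu)$ of total degree at most $r$.
Set $\varphi(z)=\theta_1+e^z-1$ and
$$\cI=\{F\in\R[z,\mu] \mid F(z,\varphi(z))=O(z^N)\}.$$
If $F\in\cP_{p-1}$ is nonzero, then $F(z,\varphi(z))$ is a nontrivial combination of the functions $z^ie^{jz}$, $i+j\leq p-1$.
It is thus a nonzero solution to the equation $\prod_{j=0}^{p-1}(\frac{d}{dz}-j)^{p-j}f=0$, which has order $N$, and it cannot be $O(z^N)$.
As $\dim\cP_{p-1}=N$, the map
\begin{equation}\label{bij}
\cP_{p-1}\longrightarrow\R[z]/(z^N), \qquad F\longmapsto F(z,\varphi(z)),
\end{equation}
is a bijection.

For $0\leq i\leq p$, there is then a unique $F_i\in\cI$ with $F_i-z^{p-i}\mu^i\in\cP_{p-1}$.
The $F_i$ form a basis of $\cI\cap\cP_p$.
They also generate the ideal $\cI$, because every polynomial reduces modulo the $F_i$ to an element of $\cP_{p-1}$.
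In particular,
\begin{equation}\label{zN}
z^N\in(F_0,\ldots,F_p).
\end{equation}

Moreover, every polynomial $h(\mu)$ of degree at most $p$ with $h(\theta_1)=0$ is a linear combination of the $F_i(0,\mu)$.
Indeed, \eqref{bij} provides $\tilde h\in\cP_{p-1}$ with $\tilde h(z,\varphi(z))=h(\varphi(z))/z+O(z^N)$, and then $h-z\tilde h\in\cI\cap\cP_p$.

\item
\emph{A pencil.}
For $i<p$, the polynomial $\mu F_i-zF_{i+1}$ lies in $\cI\cap\cP_p$, so it equals $\sum_jC_{ij}F_j$ for some real $C_{ij}$.
By the end of Step 1, applied to $h=\mu F_p(0,\mu)-\prod_i(\mu-\theta_i)$, there are real $C_{pj}$ such that
$$
\chi=\mu F_p-\sum_jC_{pj}F_j \quad\text{satisfies}\quad \chi(0,\mu)=\prod_{i=0}^p(\mu-\theta_i).
$$
Let $F=(F_0,\ldots,F_p)^\tr$ and $\bar b=(0,\ldots,0,1)^\tr$, and let $J$ have ones on the superdiagonal and zeros elsewhere.
We have obtained
\begin{equation}\label{syzygy}
(\mu-C-zJ)F=\chi\,\bar b.
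\end{equation}
Multiplying by the adjugate and using \eqref{zN}, we see that $\chi$ divides $z^N\det(\mu-C-zJ)$.
Both $\chi$ and the determinant are monic of degree $p+1$ in $\mu$.
Therefore
\begin{equation}\label{adj}
\chi=\det(\mu-C-zJ), \qquad F=\adj(\mu-C-zJ)\,\bar b.
\end{equation}
In particular, the eigenvalues of $C$ are $\theta_0,\ldots,\theta_p$.

\item
\emph{The order.}
Let $\bar\mu(z)$ be the eigenvalue of $C+zJ$ issued from $\theta_1$, with holomorphic left eigenvector $\bar\ell(z)$, $\bar\ell(0)\neq0$.
By \eqref{syzygy},
$$\bar\ell(z)F(z,\mu)=\frac{\chi(z,\mu)}{\mu-\bar\mu(z)}\;\bar\ell(z)\bar b.$$
The quotient is holomorphic and nonzero at $(0,\theta_1)$.
Taking $\mu=\varphi(z)$ gives $\bar\ell\,\bar b=O(z^N)$.
Conversely, at $\mu=\bar\mu(z)$ the rows of the adjugate are holomorphic multiples of $\bar\ell$.
By \eqref{adj}, $\bar\ell\,\bar b$ divides every $F_i(z,\bar\mu(z))$, hence $z^N$ by \eqref{zN}.
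Thus $\ord(\bar\ell\,\bar b)=N$.

\item
\emph{Normalization.}
Let $w_i$ be a real left eigenvector of $C$ for $\theta_i$.
By Step 3, $w_1\bar b=0$.
For $i\neq1$, Step 1 with $h=\mu-\theta_1$ gives $F(0,\theta_i)\neq0$.
Then $w_i\bar b\neq0$ by \eqref{adj}, and we scale $w_i$ so that $w_i\bar b=1$.
The matrix $W$ with rows $w_i$ satisfies $WCW^{-1}=\Theta$ and $W\bar b=b$.
Hence $B=WJW^{-1}$ gives $\ord(\ell b)=N$.

It remains to remove the diagonal.
Subtracting $B_{11}\Id$ does not change the eigenvectors, so we may assume $B_{11}=0$.
We then replace $B$ by $B-b\,(B_{00},\ldots,B_{pp})$, whose diagonal is zero.
Since $\ell b=O(z^N)$, the old $\ell$ solves the new eigenvector equation up to $O(z^{N+1})$.
The eigenvalues being simple, it differs from a new eigenvector by $O(z^{N+1})$, and the order is still $N$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm first}]
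Apply the lemma with $\theta_i=d_{m+i}$.
Split the indices into $\{1,\ldots,m-1\}$ and $\{m,\ldots,n\}$.
We define $M$ by the first formula below, and the second one follows from the choice of $Q$:
$$
\Lambda^{-1}M=\begin{pmatrix}0&0\\ b\,(1,\ldots,1)&B\end{pmatrix},
\qquad
P=\begin{pmatrix}\Id_{m-1}&0\\0&b\end{pmatrix}.
$$
The second block of $\ell_{m+j}$ is a left eigenvector of $\Theta+zB$.
Let $\rho_j(z)$ be its product with $b$.
Then $\ord\rho_1=N$, and $\rho_j(0)=1$ for $j\geq2$.
Solving the eigenvector equation for the first block, we find
$$
R_j=\rho_j\,\Big(\frac{z}{\mu_{m+j}-d_1},\ \ldots,\ \frac{z}{\mu_{m+j}-d_{m-1}},\ 1\Big).
$$
A nontrivial combination of $1$ and of $k-1$ of the functions $1/(t-d_i)$ has at most $k-1$ zeros, so it cannot vanish at all of $d_{m+1},\ldots,d_{m+k}$.
Consequently, the $k\times k$ minors of the first $k$ rows that use the last column have order exactly $N+k-1$.
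The other ones have order at least $N+k$.
Identity \eqref{key} gives the values of the $s_k$.
The row $Q_1^*$ is a multiple of $e_m^\tr$, so $c_1=m$, and Theorem \ref{thm HO} gives $\Tinf$.
\end{proof}

\begin{remark}
With the same $\Lambda,Q$ and with $M=0$, we have $s_1=\infty$ and, by \cite{Wec82,HO22}, the smaller time $\Tinf=\max\{T_{m+2}+T_m,\,T_{m+1}\}$.
The first $p(p+1)/2-1$ steps return a zero row for both systems and cannot tell them apart.
\end{remark}

\subsection{The other rows}

Later rows can take much longer.

\begin{theorem}\label{thm cubic}
Let $k,q\geq2$, $m\geq k$, $p\geq2k+3q-4$, and let $\Lambda$ satisfy \eqref{speeds}.
There are constant real matrices $M$ and $Q$ such that
$$
s_1=\cdots=s_{k-1}=0, \qquad s_k=q(kq-1), \qquad c_k=m.
$$
\end{theorem}

For $m=k$, $q=2k$ and $p=8k-4$, the system has $n=9k-4$ equations and the method ends after exactly $4k^3-2k$ steps.

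The idea is that a single chain of $q$ couplings multiplies $k-1$ rows by $z^q$ at the same time, because their speeds differ.
We use this to evaluate a polynomial of degree $kq-1$ through an expansion in powers of a polynomial of degree $q$, as in the scheme of Paterson and Stockmeyer \cite{PS73}.

\begin{proof}
\begin{enumerate}[1)]
\item
\emph{The internal coupling.}
Choose disjoint subsets $U,U',V',V$ of $\{k+1,\ldots,p\}$, the first three with $q-1$ elements and the last one with $k-1$.
Consider the oriented graph on $\{1,\ldots,p\}$ with the following edges.
\begin{itemize}
\item
The set $U$ is an oriented path.
Each of the vertices $1,\ldots,k-1$ points to its first vertex, and its last vertex points to each vertex of $V$.
\item
The set $U'$ is an oriented path.
The vertex $k$ points to its first vertex, and its last vertex points to $k$ and to each vertex of $V'$.
\end{itemize}
Let $B$ be the adjacency matrix of this graph, and set $\Lambda^{-1}M=\diag(0,B)$ and $\theta_v=d_{m+v}$.
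Then $\ell_{m+j}=(0,w)$, where, with $\mu=\mu_{m+j}(z)$,
\begin{equation}\label{graph}
(\mu-\theta_v)w_v=z\sum_{i\to v}w_i, \qquad w_j=1, \qquad R_j=\sum_vw_vQ_v.
\end{equation}
Set $\varepsilon_1=e_m^\tr$ and $\varepsilon_{j+1}=e_j^\tr$ for $1\leq j<k$.
The rows of $Q$ that are not specified below are zero.

\item
\emph{The first $k-1$ rows.}
For $j<k$, the solution to \eqref{graph} has $\mu=\theta_j$ and is supported in $\{j\}\cup U\cup V$.
For $v\in V$,
$$
w_v=z^q\,\Gamma_{jv}, \qquad \Gamma_{jv}=\frac{1}{(\theta_j-\theta_v)\prod_{i\in U}(\theta_j-\theta_i)}.
$$
Up to nonzero row factors, $\Gamma$ is a square Cauchy matrix, so it is invertible.
We take $Q_j=\varepsilon_{j+1}$ for $j<k$, and we define $Q_v$, $v\in V$, by $\sum_{v\in V}\Gamma_{jv}Q_v=-\varepsilon_j$.
Then
\begin{equation}\label{first rows}
R_j=\varepsilon_{j+1}-z^q\varepsilon_j, \qquad 1\leq j<k.
\end{equation}
In particular, $s_j=0$ and $c_j=j$ for $j<k$.

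\item
\emph{The $k$-th row.}
Let
$$\Phi(t)=(t-\theta_k)\prod_{i\in U'}(t-\theta_i), \qquad \Pi(t)=\prod_{v\in V'}(t-\theta_v).$$
For $j=k$, the solution to \eqref{graph} is supported in $\{k\}\cup U'\cup V'$ and satisfies
$$
\Phi(\mu)=z^q, \qquad w_v=\frac{\mu-\theta_k}{\mu-\theta_v}\quad(v\in V').
$$
As $\Phi'(\theta_k)\neq0$, we have $\ord(\mu-\theta_k)=q$.
Since $\deg\Phi=q$, repeated Euclidean division gives
$$(t-\theta_k)^{kq-1}=\sum_{i=1}^k\pi_i(t)\Phi(t)^{i-1}, \qquad \deg\pi_i\leq q-1.$$
By partial fractions, the $q$ functions $1$ and $(t-\theta_k)/(t-\theta_v)$, $v\in V'$, form a basis of the space of fractions $\pi/\Pi$ with $\deg\pi\leq q-1$.
We can therefore choose $Q_k$ and $Q_v$, $v\in V'$, so that
$$R_k=\frac{1}{\Pi(\mu)}\sum_{i=1}^k\pi_i(\mu)\,\varepsilon_i.$$

\item
\emph{Conclusion.}
Modulo the rows \eqref{first rows}, we have $\varepsilon_i\equiv z^{q(i-1)}\varepsilon_1=\Phi(\mu)^{i-1}\varepsilon_1$.
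Hence
$$
R_1\wedge\cdots\wedge R_k=\frac{(\mu-\theta_k)^{kq-1}}{\Pi(\mu)}\;e_1^\tr\wedge\cdots\wedge e_{k-1}^\tr\wedge e_m^\tr.
$$
Since $\Pi(\theta_k)\neq0$, the scalar factor has order $q(kq-1)$.
Lemma \ref{lem minors} gives $s_k$ and $c_k$. \qedhere
\end{enumerate}
\end{proof}

\section{Minimal control time and symbolic determinants}\label{sect det}

The symbolic determinant problem asks, given integer $r\times r$ matrices $A_1,\ldots,A_h$, whether
$$F(X_1,\ldots,X_h)=\det(X_1A_1+\cdots+X_hA_h)$$
is the zero polynomial.
It is easily solved with randomness.
To our knowledge, the existence of a deterministic polynomial time algorithm is open.

\begin{theorem}\label{thm det}
From $A_1,\ldots,A_h$ one can construct in deterministic polynomial time a system \eqref{syst} with constant rational coefficients and $m=p$, such that $s_1=\cdots=s_{m-1}=0$ and
$$
F\neq0\ \Longrightarrow\ s_m<\infty \text{ and } \Tinf=4,
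\qquad
F=0\ \Longrightarrow\ s_m=\infty \text{ and } \Tinf=3.
$$
The matrix $M$ only couples $y_j$ with $y_{m+j}$, and the leading $(m-1)\times(m-1)$ block of $Q$ is invertible.
\end{theorem}

Two ideas in the proof come from complexity theory: sums over paths can be written as determinants \cite{Val79}, and a polynomial can be tested at square roots by using their conjugates \cite{CK00,LV98}.

\begin{proof}
\begin{enumerate}[1)]
\item
\emph{Reduction to one variable.}
For an integer $a\geq1$, let
$$g_a(z)=\frac{1-\sqrt{1-4az^2}}{2az},$$
the power series solving $g=z(1+ag^2)$.
Set $X_i(z)=\sum_{l=1}^rg_{(i-1)r+l}(z)$ and $f(z)=F(X_1(z),\ldots,X_h(z))$.

We claim that $f=0$ only if $F=0$.
Analytic continuation around $1/(2\sqrt a)$ changes the sign of the square root in $g_a$, and of no other one.
If $f=0$, this identity therefore persists for every choice of signs.
Fix a small $z>0$.
Changing the $r$ signs in $X_i$ one after the other gives $r+1$ strictly increasing values of $X_i$, and this can be done independently for each $i$.
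Thus $F$, of degree at most $r$, vanishes on a product of sets with $r+1$ elements, so $F=0$.

\item
\emph{A graph.}
By \cite{MV97}, one can construct in polynomial time an acyclic oriented graph with a source and a sink, whose edges are labelled by integer linear forms in the $X_i$, such that $F$ is the sum, over the paths from the source to the sink, of the products of the labels.
Substitute $X_i(z)$ for $X_i$ and split each edge into $hr$ parallel ones.
We obtain edges $1,\ldots,L$ with labels $\kappa_jg_{a_j}(z)$, where $\kappa_j\in\mathbb{Z}$.

Let $\Xi=\diag(g_{a_1},\ldots,g_{a_L})$.
Define a matrix $C$, a row $\sigma$ and a column $\tau$ by $C_{ij}=\kappa_j$ if edge $j$ starts where edge $i$ ends, $\sigma_j=\kappa_j$ if $j$ starts at the source, and $\tau_j=1$ if $j$ ends at the sink.
All other entries are zero.
Then $C\Xi$ is nilpotent and
$$f=\sigma\,\Xi\,v', \qquad v'=(\Id_L-C\Xi)^{-1}\tau.$$

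\item
\emph{The system.}
Take $m=p=2L+1$.
Define the speeds by
$$T_j=\frac jm\quad(j<m), \qquad T_m=3, \qquad T_{m+j}=2-\frac jm\quad(j\leq m),$$
and set
$$
Q=\begin{pmatrix}0&-\Id_L&0\\ \Id_L&-C&-\tau\\ 0&\sigma&0\end{pmatrix}.
$$
For $j\leq L$, let the block of $\Lambda^{-1}M$ on the indices $(j,m+j)$ be
$$(d_{m+j}-d_j)\begin{pmatrix}0&-a_j\\1&0\end{pmatrix},$$
and let the other entries of $M$ be zero.
On such a block, $(g,1)$ is a left eigenvector of $A(z)$ exactly when $g=z(1+a_jg^2)$.
Hence $R=Q+\diag(\Xi,0,0)$, and
\begin{equation}\label{Rv}
Rv=f\,e_m, \qquad v=\begin{pmatrix}v'\\ \Xi v'\\ 1\end{pmatrix}.
\end{equation}
The leading $2L\times2L$ block of $Q$ is invertible, so $s_j=0$ and $c_j<m$ for $j<m$.
Replacing the last column of $R$ by $Rv$ shows that $\det R$ is $f$ times a function that is nonzero at $0$.
By \eqref{key},
\begin{equation}\label{sm}
s_m=\ord f.
\end{equation}
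If $F\neq0$, then $s_m<\infty$ and $c_m=m$.
Theorem \ref{thm HO} gives $\Tinf=T_{2m}+T_m=4$.

\item
\emph{The case $F=0$.}
Since $\Tinf\geq T_m=3$, it suffices to control \eqref{syst G} in time $T=3$.
The operator $(\cV w)(t)=\int_t^3w$ on $L^2(1,3)$ has spectral radius zero.
Every power series converging near $0$ can thus be evaluated at $\cV$, and this evaluation respects products.

Let $w=y_-(\cdot,0)$.
Along the characteristics, $y_{m+j}(3,\cdot)=0$ is equivalent to
$$
Q_jw(t)+\int_t^3G_j\big(\lambda_{m+j}(t'-t)\big)w(t')\,dt'=0, \quad\text{a.e. } t\in(3-T_{m+j},3)\subset(1,3).
$$
As $G_j$ is entire and $\cR_j=R_j$, the left-hand side is $(R_j(\cV)w)(t)$.

Take $u_i=0$ on $(3-T_i,3)$ for all $i\leq m$, which gives $y_-(3,\cdot)=0$.
The function $w_m$ is determined by the initial data.
For $i<m$ we have $T_i<1$, and $w_i(t)=u_i(t-T_i)$ can still be chosen freely on $(1,3)$.
We choose $w_i=v_i(\cV)w_m$.
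Then $w=v(\cV)w_m$, and $R(\cV)w=(Rv)(\cV)w_m=0$ by \eqref{Rv}. \qedhere
\end{enumerate}
\end{proof}

Let $S(n)$ be the largest finite value of any $s_k$, over all systems \eqref{syst} with constant coefficients and at most $n$ equations.

\begin{corollary}\label{cor det}
If $S(n)=n^{O(1)}$, then the symbolic determinant problem can be solved in deterministic polynomial time.
If $S(n)=2^{n^{o(1)}}$, then, for every $\varepsilon>0$, it can be solved deterministically in time $O(2^{\nu^\varepsilon})$ on inputs of length $\nu$.
\end{corollary}

\begin{proof}
Let $S\geq S(2m)$.
By \eqref{sm}, $F=0$ if, and only if, $f=O(z^{S+1})$.
The coefficient of $z^{2l+1}$ in $g_a$ is the integer $\frac{1}{l+1}\binom{2l}{l}a^l$, and the even coefficients vanish.
Going through the graph of Step 2 in topological order, we compute $f$ modulo $z^{S+1}$ in time polynomial in $S$ and $\nu$.
Finally, $m$ is polynomially bounded in $\nu$.
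\end{proof}

\begin{remark}
By a theorem of Kabanets and Impagliazzo \cite{KI04}, either conclusion implies that $\mathsf{NEXP}\not\subset\mathsf{P}/\mathsf{poly}$ or that the permanent has no arithmetic formulas of polynomial size over $\mathbb{Q}$.
This does not show that $S(n)$ grows faster than every polynomial.
It shows what a subexponential version of Theorem \ref{thm upper} would prove.
\end{remark}

\section{Summary and applications}\label{sect app}

For constant coefficients, the method of \cite{HO25} can now be run with a stopping rule: if the $k$-th row is still dependent after $N(k,p)$ steps, it stays so forever.
This rule is optimal for $k=1$.
Theorems \ref{thm upper} and \ref{thm cubic} give
$$\Big(\frac{4}{729}+o(1)\Big)n^3\leq S(n)\leq n^2\,2^{n-3}.$$
We end with two applications.

\subsection{The derivatives of $M$ that determine the minimal time}\label{sect jets}

The next result turns our examples into lower bounds for any procedure that finds $\Tinf$ from $\Lambda$, $Q$ and the Taylor coefficients at $x=0$ of a smooth coupling.

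\begin{theorem}\label{thm jets}
Let $(\Lambda,M,Q)$ be one of the following constant systems:
\begin{itemize}
\item
that of Theorem \ref{thm first} with $m\geq2$, in which case we set $k=1$ and $s=p(p+1)/2$;
\item
that of Theorem \ref{thm cubic} with $m>k$ and $T_m\geq T_{m-1}+T_{m+1}$, in which case $s=q(kq-1)$.
\end{itemize}
Replace $M$ by $\tilde M\in C^\infty([0,1])^{n\times n}$.
\begin{enumerate}[(i)]
\item
If $\tilde M(x)=M+O(x^s)$, then $\Tinf=T_{m+k}+T_m$.
\item
If $\tilde M(x)=M+\varepsilon x^{s-1}e_{m+k}e_k^\tr$ with $\varepsilon\neq0$, then
$$\Tinf\leq\max\{T_{m+k}+T_k,\ T_{m+k+1}+T_m\}<T_{m+k}+T_m.$$
\end{enumerate}
\end{theorem}

\begin{proof}
In both constructions, $Q_j=e_j^\tr$ for $j<k$ and, for some $\kappa\neq0$,
$$R_1\wedge\cdots\wedge R_k=\kappa z^s\,e_1^\tr\wedge\cdots\wedge e_{k-1}^\tr\wedge e_m^\tr+O(z^{s+1}).$$
Write $\tilde M=M+x^{s-1}E(x)$ with $E$ smooth and $E(0)=\varepsilon e_{m+k}e_k^\tr$, where $\varepsilon=0$ in case (i).
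By \eqref{perturb}, there is $\kappa'\neq0$ such that the series associated with $\tilde M$ satisfy
$$
\cR_1\wedge\cdots\wedge\cR_k=z^s\,e_1^\tr\wedge\cdots\wedge e_{k-1}^\tr\wedge\big(\kappa'\varepsilon\,e_k^\tr+\kappa\,e_m^\tr\big)+O(z^{s+1}).
$$
By Lemma \ref{lem minors}, the work on the $k$-th row ends after $s$ steps.
We have $c_j=j$ for $j<k$, while $c_k=m$ in case (i) and $c_k=k<m$ in case (ii).
For $j<k$, the assumption on the speeds gives $T_{m+j}+T_j\leq T_m$.
Both claims now follow from Theorem \ref{thm HO}.
\end{proof}

\subsection{Result for $1+p$ systems}

Let $m=1$ and let $M$ be constant with zero diagonal.
Fix $i\geq2$ with $Q_{i-1}=0$.
The characterization of $\Tinf$ in \cite[Theorem 1.3]{HO26a} uses vectors $\psi^r=(\psi^r_j)_{j\neq i}$, $r\in\N$.
Collect them in a row $\Psi(\zeta)$, with $\Psi_i=1$ and $\Psi_j=\sum_r\psi_j^r\zeta^{r+1}$.
Their defining recurrence \cite[(4)]{HO26a} then reads
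\begin{equation}\label{rec}
(\lambda_i-\lambda_j)\Psi_j=\zeta(\Psi M)_j+(\lambda_i+\lambda_j)\vartheta\,\Psi_j \quad (j\neq i),
\qquad
\vartheta=-\frac{\zeta(\Psi M)_i}{2\lambda_i}.
\end{equation}
The orthogonality condition of index $r$ in \cite[(6)]{HO26a} states that the coefficient of $\zeta^{r+1}$ in $\Psi\Lambda P$ is zero.

\begin{proposition}\label{prop m=1}
In this setting, the first $n(n-1)/2$ orthogonality conditions imply all the others.
For $i=2$, every $n\geq2$ and every $\Lambda$ satisfying \eqref{speeds}, there are $M$ and $Q$ for which no shorter initial list of conditions does so.
\end{proposition}

\begin{proof}
By definition of $\vartheta$, the first identity in \eqref{rec} also holds for $j=i$.
It can therefore be written as
$$
\Psi\Lambda A(z)=\frac{1+\vartheta}{\lambda_i(1-\vartheta)}\,\Psi\Lambda,
\qquad
z=-\frac{\zeta}{\lambda_i(1-\vartheta)}.
$$
The eigenvalues of $A(0)$ being simple, we get $\Psi\Lambda=\lambda_i\ell_i(z)$, and so $\Psi\Lambda P=\lambda_iR_{i-1}(z)$.
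This change of variable preserves orders of vanishing.
By Proposition \ref{prop mult} with $I=\{i-1\}$, either $R_{i-1}=0$ or $\ord R_{i-1}\leq p(p+1)/2=n(n-1)/2$.
Theorem \ref{thm first} gives equality for $i=2$.
\end{proof}

For $n=3$ and $n=4$ we recover the bounds $3$ and $6$ of \cite[Theorem 1.6]{HO26a}.

\end{document}
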